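\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{assum}{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}[rem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\overset{w^{*}}{\to}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A short proof of the multiplier rule for approximate solutions of
robust multiobjective problems in Asplund spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
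\maketitle

\begin{abstract}
In this paper, we give a short proof of the necessary optimality theorem of
Saadati and Oveisiha for weakly robust quasi-efficient solutions in Asplund
spaces. We first replace the objective, the ordering cone and the error term by
one support function on a product space. All multipliers then come from the
fuzzy Fermat rule and one separation argument, without the sum, chain and
maximum rules for the limiting subdifferential. The original theorem identifies
the normal coderivative of the objective with the subdifferential of its
scalarization. We prove the coderivative form for all locally Lipschitz
objectives, and the scalarized form whenever this identification is valid or the
dual cone has a norm compact base. Finally, we show that the scalarized form has
a counterexample for every other solid cone, and that the constraint
qualification must be imposed on the active constraints jointly.
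\end{abstract}

\noindent\textbf{Keywords}\hspace{3mm}Approximate solutions $\cdot$ Optimality
conditions $\cdot$ Limiting subdifferential $\cdot$ Coderivative $\cdot$ Support
function $\cdot$ Robust multiobjective optimization

\noindent\textbf{Mathematics Subject Classification (2020)}\hspace{3mm}49J52
$\cdot$ 90C17 $\cdot$ 90C29 $\cdot$ 90C46

\section{Introduction}\label{sec:intro}

\emph{Robust optimization} looks for decisions that stay feasible whichever
value the uncertain data take in a given set \cite{BEN}. When several criteria
are minimized at once and a tolerance is allowed, one is led to approximate
solutions of \emph{robust multiobjective} problems.

Multiplier rules in terms of the limiting subdifferential were obtained by
Chuong \cite{C} for robust solutions, by Chuong and Kim \cite{CK} for
approximate solutions, and by Fakhar et al.\ \cite{FMZ} for solutions that are
both. These works deal with finitely many objectives. Saadati and Oveisiha
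allowed the objective to take values in an ordered Asplund space, first for
exact solutions \cite{SO1} and then for approximate ones \cite{SO}.

Our subject is the main necessary condition of the latter paper,
\cite[Theorem~3.3]{SO}. Its proof starts from a quoted fuzzy optimality theorem
for the vector problem, treats bounded and unbounded multipliers separately,
and then applies several calculus rules. One of these is a formula for
subgradients of a maximum over an uncertainty set. We observe that, in a
suitable product space, the elementary argument behind this one formula already
proves the whole theorem.

Let $X$ and $Y$ be real Asplund spaces, $f:X\to Y$ a locally Lipschitz mapping,
$\Omega\subset X$ a nonempty closed set, and $K\subsetneq Y$ a closed convex
cone with nonempty interior. For $i=1,\dots,n$, let $\V_i$ be a nonempty
sequentially compact topological space and let $g_i:X\times\V_i\to\R$. The
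\emph{uncertain} problem
\begin{equation*}
(\mathrm{UP})\qquad \min\nolimits_K\ \{f(x)\mid x\in\Omega,\ g_i(x,v_i)\le0,\ i=1,\dots,n\},
\end{equation*}
in which the parameters $v_i\in\V_i$ are unknown, has the \emph{robust}
counterpart
\begin{equation*}
(\mathrm{RP})\qquad \min\nolimits_K\ \{f(x)\mid x\in F\},
\end{equation*}
where $F:=\{x\in\Omega\mid g_i(x,v_i)\le0 \text{ for all } v_i\in\V_i,\ i=1,\dots,n\}$.

\begin{defn}(See \cite[Definition~1.1]{SO})
Given $\vartheta\in K$, we call $\bar x\in F$ a \emph{weakly robust
$\vartheta$-quasi-efficient solution} of (UP) if
\begin{equation*}
f(x)-f(\bar x)+\|x-\bar x\|\,\vartheta\notin-\inte K\qquad\text{for all }x\in F.
\end{equation*}
\end{defn}

Read word for word, \cite[Theorem~3.3]{SO} is false, so we specify what is
proved here. There are three points.
\begin{itemize}
\item[(i)] The condition $\inte K\ne\emptyset$ is tacit in \cite{SO}. Without
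it every feasible point would be a solution.
\item[(ii)] In \cite[Lemma~2.1(ii)]{SO}, the subdifferential
$\partial\ip{y^*}{f}(\bar x)$ is identified with the normal coderivative
$D^*f(\bar x)(y^*)$. The two sets can differ when $\dim Y=\infty$. We prove the
theorem with $D^*f$ under the original hypotheses. This gives the printed
formula whenever the identification is correct. We also prove the printed
formula for every pair $(Y,K)$ for which it has no counterexample.
\item[(iii)] The constraint qualification has to be read as one condition on
all active constraints. If it is imposed index by index, the objective
multiplier can be forced to vanish.
\end{itemize}

Section~\ref{sec:pre} fixes the notation, the two tools and the assumptions.
Section~\ref{sec:main} contains the theorem, its proof and a comparison with
earlier arguments. Section~\ref{sec:sharp}, which the proof does not use, gives
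the counterexamples behind (ii) and (iii).

\section{Preliminaries}\label{sec:pre}

We follow the notation of \cite{M}. Closed unit balls are written $B_X$,
$B_{X^*}$, and so on, $\co$ is the convex hull, $\mathrm{cl}^*$ is the weak$^*$
closure, and $K^+:=\{y^*\in Y^*\mid\ip{y^*}{y}\ge0\text{ for all }y\in K\}$.
Recall that a Banach space is \emph{Asplund} if its separable subspaces have
separable duals. Finite products of such spaces are Asplund, and bounded
sequences in their duals have weak$^*$ convergent subsequences.

Let $Z$ be an Asplund space. For a function $h$ that is finite at $z\in Z$ and
for $\varepsilon\ge0$, put
\begin{equation*}
\widehat\partial_\varepsilon h(z):=\Big\{z^*\in Z^*\ \Big|\ \liminf_{w\to z}
\frac{h(w)-h(z)-\ip{z^*}{w-z}}{\|w-z\|}\ge-\varepsilon\Big\}.
\end{equation*}
The \emph{Fr\'echet subdifferential} is $\widehat\partial h:=\widehat\partial_0h$.
The \emph{Fr\'echet normal cone} $\widehat N(z;S)$ to a closed set $S$ is the
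Fr\'echet subdifferential of its indicator function. The \emph{limiting normal
cone} $N(\bar z;S)$ consists of the weak$^*$ limits of sequences
$z_k^*\in\widehat N(z_k;S)$ with $S\ni z_k\to\bar z$. For $h$ Lipschitz around
$\bar z$, the \emph{limiting subdifferential} $\partial h(\bar z)$ consists of
the weak$^*$ limits of sequences $z_k^*\in\widehat\partial_{\varepsilon_k}h(z_k)$
with $z_k\to\bar z$ and $0\le\varepsilon_k\to0$. This agrees with the
epigraphical definition used in \cite{SO}; see \cite[Theorem~1.89]{M}. Fr\'echet
and limiting subgradients of an $\ell$-Lipschitz function have norm at most
$\ell$.

The \emph{normal coderivative} of $f$ at $\bar x$ is
\begin{equation*}
D^*f(\bar x)(y^*):=\{x^*\in X^*\mid(x^*,-y^*)\in N((\bar x,f(\bar x));\gph f)\}.
\end{equation*}
With $\ip{y^*}{f}(x):=\ip{y^*}{f(x)}$, the identification made in \cite{SO} is
\begin{equation}\label{eq:scal}
D^*f(\bar x)(y^*)=\partial\ip{y^*}{f}(\bar x)\qquad\text{for all }y^*\in Y^*.
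\end{equation}
It is valid if $f$ is \emph{strictly Lipschitzian} at $\bar x$, that is, if
$(f(x_k+t_kd)-f(x_k))/t_k$ has a norm convergent subsequence whenever $d\in X$,
$x_k\to\bar x$ and $t_k\downarrow0$ \cite[Proposition~3.26 and Theorem~3.28]{M}.
This includes the case $\dim Y<\infty$ and all strictly differentiable $f$.

The only variational result that our proof takes from the literature is the
\emph{fuzzy Fermat rule} for a scalar function. It is Fabian's basic theorem on
Asplund spaces, applied to a Lipschitz function and an indicator function.

\begin{lem}\label{lem:fermat}\emph{(See \cite{F} and \cite[Theorem~2.33]{M})}
Let $\bar z$ be a local minimizer of $h$ on a closed set $S\subset Z$, where $h$
is Lipschitz around $\bar z$. Then there are $z_k\to\bar z$,
$S\ni s_k\to\bar z$, $z_k^*\in\widehat\partial h(z_k)$ and
$s_k^*\in\widehat N(s_k;S)$ such that $\|z_k^*+s_k^*\|\to0$.
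\end{lem}

Since $\{z_k^*\}$ is bounded, we may always assume in addition that
\begin{equation}\label{eq:fermat}
z_k^*\wto z^*,\qquad\text{and then}\qquad z^*\in\partial h(\bar z),\quad -z^*\in N(\bar z;S).
\end{equation}
The choice $S=\{\bar z\}$ shows that $\partial h(\bar z)\neq\emptyset$. The
choice of a segment gives the known \emph{mean value inequality}
(cf.\ \cite[Corollary~3.51]{M}).

\begin{lem}\label{lem:mvi}
If $h$ is Lipschitz on an open set containing $[a,b]\subset X$, then
$h(b)-h(a)\le\ip{x^*}{b-a}$ for some $c\in[a,b]$ and $x^*\in\partial h(c)$.
\end{lem}

\begin{proof}
We may assume $a\ne b$. Take $\xi^*\in X^*$ with $\ip{\xi^*}{b-a}=h(b)-h(a)$.
The function $h-\xi^*$ has equal values at $a$ and $b$, so it has a minimizer
$c\ne b$ on $[a,b]$. By \eqref{eq:fermat}, $\xi^*-x^*\in N(c;[a,b])$ for some
$x^*\in\partial h(c)$. Fr\'echet normals to $[a,b]$ at points other than $b$ are
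nonpositive on $b-a$, and so are their weak$^*$ limits. Hence
$\ip{\xi^*-x^*}{b-a}\le0$.
\end{proof}

Next, fix $e\in Y$ with $e+B_Y\subset K$ and put
\begin{equation*}
\Sigma:=\{y^*\in K^+\mid\ip{y^*}{e}=1\}.
\end{equation*}
Every $y^*\in K^+$ satisfies $\|y^*\|\le\ip{y^*}{e}$. Thus $\Sigma$ is a convex
weak$^*$ compact subset of $B_{Y^*}$ and a base of $K^+$. Separating a point
from the open convex cone $-\inte K$, we see that
\begin{equation}\label{eq:base}
y\notin-\inte K\iff\ip{y^*}{y}\ge0\ \text{ for some }y^*\in\Sigma.
\end{equation}
In particular, $\Sigma\ne\emptyset$.

\begin{assum}(See \cite{C,SO})
At the reference point $\bar x\in F$ we require the following.
\begin{itemize}
\item[(A1)] There are an open ball $U$ centered at $\bar x$ and $\ell>0$ such
that all functions $g_i(\cdot,v_i)$, $v_i\in\V_i$, are $\ell$-Lipschitz on $U$.
We choose $U$ and $\ell$ so that $f$ is also $\ell$-Lipschitz on $U$.
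\item[(A2)] For $x\in U$, each $g_i(x,\cdot)$ is upper semicontinuous on $\V_i$.
\item[(A3)] We write $\phi_i(x):=\max_{v_i\in\V_i}g_i(x,v_i)$ for $x\in U$, and
$\V_i(x)$ for the set of maximizers. By (A1), (A2) and sequential compactness,
$\V_i(x)\ne\emptyset$ and $\phi_i$ is $\ell$-Lipschitz on $U$.
\item[(A4)] If $x_k\to\bar x$, $\V_i\ni v_k\to\bar v\in\V_i(\bar x)$,
$x_k^*\in\partial_xg_i(x_k,v_k)$ and $x_k^*\wto x^*$, then
$x^*\in\partial_xg_i(\bar x,\bar v)$. Here $\partial_x$ is the limiting
subdifferential in the first variable.
\end{itemize}
\end{assum}

We abbreviate
\begin{equation*}
G_i:=\mathrm{cl}^*\co\Big(\bigcup\big\{\partial_xg_i(\bar x,v_i)\mid v_i\in\V_i(\bar x)\big\}\Big),
\qquad I:=\{i\mid\phi_i(\bar x)=0\}.
\end{equation*}
Each $G_i$ is a nonempty convex weak$^*$ compact subset of $\ell B_{X^*}$.

\begin{defn}\label{def:cq}
The \emph{constraint qualification} (CQ) holds at $\bar x\in F$ if
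\begin{equation*}
0\notin\co\Big(\bigcup_{i\in I}G_i\Big)+N(\bar x;\Omega).
\end{equation*}
\end{defn}

For $I\neq\emptyset$, this is \cite[Definition~2.2]{SO} with the union extended
over the active indices. It is the reading under which the condition becomes,
as stated there, the extended Mangasarian--Fromovitz condition for smooth data.
For $I=\emptyset$, we require nothing.

\section{Robust necessary optimality conditions}\label{sec:main}

We now state and prove the multiplier rule. Relations \eqref{eq:slack} and
\eqref{eq:printed} below are the conclusion of \cite[Theorem~3.3]{SO}.

\begin{thm}\label{thm:main}
Let $\bar x$ be a weakly robust $\vartheta$-quasi-efficient solution of
\emph{(UP)} at which \emph{(A1)--(A4)} hold. Then there are $y^*\in K^+$ and
$\mu\in\R^n_+$, with $\|y^*\|+\|\mu\|=1$, and $\bar v_i\in\V_i$ such that
\begin{gather}
0\in D^*f(\bar x)(y^*)+\sum_{i=1}^n\mu_iG_i+\ip{y^*}{\vartheta}B_{X^*}+N(\bar x;\Omega),\label{eq:main}\\
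\mu_i\max_{v_i\in\V_i}g_i(\bar x,v_i)=\mu_i\,g_i(\bar x,\bar v_i)=0,\qquad i=1,\dots,n,\label{eq:slack}
\end{gather}
and $y^*\ne0$ if \emph{(CQ)} holds at $\bar x$. If either $f$ satisfies
\eqref{eq:scal} or $\Sigma$ is norm compact, the same multipliers satisfy
\begin{equation}\label{eq:printed}
0\in\partial\ip{y^*}{f}(\bar x)+\sum_{i=1}^n\mu_iG_i+\ip{y^*}{\vartheta}B_{X^*}+N(\bar x;\Omega).
\end{equation}
\end{thm}

\begin{proof}
After translations, $\bar x=0$ and $f(0)=0$. In the dual of
$Z:=X\times X\times Y$, consider
\begin{align*}
C_0&:=\big\{(a^*+b^*,-a^*,y^*)\mid y^*\in\Sigma,\ \|a^*\|\le\ell,\ \|b^*\|\le\ip{y^*}{\vartheta}\big\},\\
C_i&:=G_i\times\{0\}\times\{0\},\qquad i\in I.
\end{align*}
These finitely many sets are convex and weak$^*$ compact, hence so is the convex
hull $C$ of their union. The support function of $C_0$ is the Lipschitz
sublinear function
\begin{equation*}
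p(x,u,y)=\max_{y^*\in\Sigma}\ip{y^*}{y+\|x\|\vartheta}+\ell\|x-u\|.
\end{equation*}

\textbf{Step 1: A scalar problem.} Put
\begin{equation*}
h(x,u,y):=\max\{p(x,u,y),\phi_1(x),\dots,\phi_n(x)\},\qquad S:=\Omega\times\gph f.
\end{equation*}
Let $(x,u,f(u))\in S$ with $x,u\in U$. If $x\notin F$, then some $\phi_i(x)$ is
positive. If $x\in F$, then $\|f(x)-f(u)\|\le\ell\|x-u\|$, quasi-efficiency and
\eqref{eq:base} give
\begin{equation*}
p(x,u,f(u))\ge\max_{y^*\in\Sigma}\ip{y^*}{f(x)+\|x\|\vartheta}\ge0.
\end{equation*}
Since $h(0)=0$, the origin is a local minimizer of $h$ on the closed set $S$.
Take $z_k,s_k,z_k^*,s_k^*$ and $z^*$ as in Lemma~\ref{lem:fermat} and
\eqref{eq:fermat}.

\textbf{Step 2: $z^*\in C$.} By the separation theorem in the weak$^*$ topology,
it suffices to find, for each $d=(d_1,d_2,d_3)\in Z$, some $c^*\in C$ with
$\ip{z^*}{d}\le\ip{c^*}{d}$. As $z_k^*\in\widehat\partial h(z_k)$, there is
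$t_k\in(0,1/k)$ with
\begin{equation*}
\ip{z_k^*}{d}-\frac1k\le\Delta_k:=\frac{h(z_k+t_kd)-h(z_k)}{t_k}.
\end{equation*}
Along a subsequence, the maximum defining $h(z_k+t_kd)$ is always attained by
the same function.

If this function is $p$, then $h\ge p$ and sublinearity give $\Delta_k\le p(d)$.
Hence $\ip{z^*}{d}\le p(d)$, and some $c^*\in C_0$ will do.

If it is $\phi_i$, then $h(z_k+t_kd)=g_i(x_k+t_kd_1,v_k)$ for some $v_k\in\V_i$,
where $x_k$ is the first component of $z_k$. Since $h(z_k)\ge g_i(x_k,v_k)$,
Lemma~\ref{lem:mvi} gives $c_k\to0$ and $x_k^*\in\partial_xg_i(c_k,v_k)$ with
$\Delta_k\le\ip{x_k^*}{d_1}$. Here $\|x_k^*\|\le\ell$, so along a further
subsequence $x_k^*\wto x^*$ and $v_k\to\bar v\in\V_i$. From $h(z_k+t_kd)\to0$
and (A1) we get $g_i(0,v_k)\to0$, and (A2) yields
\begin{equation*}
0\le g_i(0,\bar v)\le\phi_i(0)\le0.
\end{equation*}
Thus $i\in I$ and $\bar v\in\V_i(0)$, whence $x^*\in G_i$ by (A4). As
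$\ip{z^*}{d}\le\ip{x^*}{d_1}$, we can take $c^*=(x^*,0,0)$.

\textbf{Step 3: The multipliers.} By Step 2, there are weights $\mu_0\ge0$ and
$\mu_i\ge0$, $i\in I$, with sum $1$, such that
\begin{equation*}
z^*=\Big(u^*+b^*+\sum_{i\in I}\mu_iv_i^*,\ -u^*,\ y^*\Big),\qquad
y^*\in\mu_0\Sigma,\quad\|b^*\|\le\ip{y^*}{\vartheta},\quad v_i^*\in G_i.
\end{equation*}
The components of a normal to a product are normal to the factors, directly
from the definitions. So $-z^*\in N(0;\Omega\times\gph f)$ gives
\begin{equation}\label{eq:read}
-\Big(u^*+b^*+\sum_{i\in I}\mu_iv_i^*\Big)\in N(0;\Omega),\qquad u^*\in D^*f(0)(y^*).
\end{equation}
Set $\mu_i:=0$ for $i\in\{1,\dots,n\}\setminus I$, let
$\mu:=(\mu_1,\dots,\mu_n)$, and pick any $\bar v_i\in\V_i(0)$. Then
\eqref{eq:main} and \eqref{eq:slack} hold. We have
$\ip{y^*}{e}+\sum_{i=1}^n\mu_i=1$, so $(y^*,\mu)\ne0$. Relations
\eqref{eq:main}--\eqref{eq:printed} are invariant under positive scaling of
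$(y^*,\mu)$, so the normalization can be made at the end. If $y^*=0$, then
$\mu_0=0$, hence $u^*=b^*=0$, and \eqref{eq:read} shows that (CQ) fails.

This proves the first assertion, and with it \eqref{eq:printed} under
\eqref{eq:scal}.

\textbf{The case of a compact base.} Let $\Sigma$ be norm compact. We check
that $u^*\in\partial\ip{y^*}{f}(0)$. Write $(u_k,f(u_k))$ and $(u_k^*,-y_k^*)$
for the last two components of $s_k$ and $s_k^*$, so that $u_k\to0$ and
$u_k^*\wto u^*$. Subtracting an element of $K$ from $y$ does not increase
$h(x,u,y)$, so the last components of the $z_k^*$ lie in $K^+$. Being bounded,
they lie in a norm compact set $[0,r]\Sigma$, and therefore converge to $y^*$ in
norm. As $\|z_k^*+s_k^*\|\to0$, we get
$\varepsilon_k:=\ell\|y_k^*-y^*\|\to0$. Since $(u_k^*,-y_k^*)$ is a Fr\'echet
normal to the graph of the Lipschitz mapping $f$,
\begin{equation*}
\ip{u_k^*}{u-u_k}\le\ip{y_k^*}{f(u)-f(u_k)}+o(\|u-u_k\|)\qquad\text{as }u\to u_k.
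\end{equation*}
Hence $u_k^*\in\widehat\partial_{\varepsilon_k}\ip{y^*}{f}(u_k)$, and so
$u^*\in\partial\ip{y^*}{f}(0)$.
\end{proof}

\begin{rem}
The shortest earlier route known to us is not that of \cite{SO}, but the one
obtained by assembling the following arguments. One scalarizes the problem by a
maximum function, as in \cite{CK} for $K=\R^m_+$, or by the nonlinear functional
of \cite{GW}, as in \cite{DT} for general cones. After Fermat's rule, the
subdifferential is taken apart by the limiting sum rule, the rule for finite
maxima and, for a general cone, a chain rule. It then remains to prove
$\partial\phi_i(\bar x)\subset G_i$ by a mean value argument; see \cite{C} and,
for Asplund spaces, \cite{RS}.

Step 2 is that last argument, with one added line for $p$. The other calculus
steps are not reproved here, because they are no longer needed. Indeed, $f$ and
$\Omega$ sit in different factors of $S$, so their normals never have to be
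separated. All the remaining data enter the conclusion through the convex set
$C$, and the multipliers are the weights of a convex combination. For the same
reason, no multiplier can become unbounded, and the multipliers cannot all
vanish in a weak$^*$ limit. This removes both the quoted fuzzy theorem
\cite[Theorem~3.2]{SO} and the case distinction that follows it.
\end{rem}

\begin{rem}
The individual devices are classical. Taking the maximum of objective and
constraints, and penalizing with a Lipschitz constant, are found in Clarke
\cite{Cl}. For the doubling of variables, see \cite{BZ}. The support function of
$\Sigma$ is the functional of \cite{GW}. Mordukhovich and Nghia \cite{MN} treat
cone constraints through suprema over dual functionals, and multiplier rules
with coderivatives appear there and in Zheng and Ng \cite{ZN}. Our contribution
is the choice of $C_0$ and $S$, which lets one separation argument replace the
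calculus.
\end{rem}

\begin{rem}
The proof uses quasi-efficiency only near $\bar x$, and $K$ need not be pointed.
The case $\vartheta=0$ covers the weakly robust efficient solutions of
\cite{SO1}. We do not treat the other necessary condition of Saadati and
Oveisiha, \cite[Theorem~3.1]{SO}. As printed, its conclusion is already met, in
the notation used there, by $x_\eta=\bar x$, $y^*=0$, $\lambda=(1,1)$ and any
unit vector $\mu\in\R^n_+$.
\end{rem}

\section{Sharpness of the optimality conditions}\label{sec:sharp}

In this section, we show that the provisos in Theorem~\ref{thm:main} come from
the statement and not from our method. The first result, together with
Theorem~\ref{thm:main}, shows that the scalarized rule holds for all problems
with values in $(Y,K)$ if and only if $\Sigma$ is norm compact.

\begin{thm}\label{thm:sharp}
Suppose that $\Sigma$ is not norm compact, and let $\vartheta\in K$. Take
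$X=\Omega=\R$, $n=1$ and $g_1\equiv-1$. Then there is a Lipschitz mapping
$f:\R\to Y$ for which $\bar x=0$ is a weakly robust $\vartheta$-quasi-efficient
solution, but no nonzero pair $(y^*,\mu)\in K^+\times\R_+$ satisfies
\eqref{eq:slack} and \eqref{eq:printed}.
\end{thm}

\begin{proof}
We first find a weakly null sequence $\{w_k\}_{k\ge0}\subset Y$ and
$y_k^*\in\Sigma$ with
\begin{equation}\label{eq:w}
\ip{y_k^*}{w_k}\ge1,\qquad\ip{y_k^*}{w_{k+1}}\ge1.
\end{equation}
As $\Sigma$ is weak$^*$ sequentially compact but not norm compact, it contains a
sequence $a_k^*\wto a^*$ with $\inf_k\|a_k^*-a^*\|>0$. Choose a bounded sequence
$\{b_k\}\subset Y$ with $\ip{a_k^*-a^*}{b_k}\ge5$. Its closed span has a
separable dual, so by a diagonal argument we may assume that $\{b_k\}$ is weakly
Cauchy. Passing to a further subsequence, we may also assume that
$|\ip{a_k^*-a^*}{b_{k-1}}|\le1$. Then $w_k:=b_k-b_{k-1}$ is weakly null. After
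dropping finitely many terms, $|\ip{a^*}{w_k}|<1$, and hence
$\ip{a_k^*}{w_k}\ge3$. For fixed $k$ and $m\to\infty$, we have
$\ip{a_k^*}{w_m}\to0$ and $\ip{a_m^*}{w_k}\to\ip{a^*}{w_k}>-1$. So a subsequence
of the pairs $(a_k^*,w_k)$, renumbered from $k=0$, satisfies
$\ip{a_k^*}{w_{k+1}}\ge-1$ and $\ip{a_{k+1}^*}{w_k}\ge-1$. Now
$y_k^*:=(a_k^*+a_{k+1}^*)/2$ satisfies \eqref{eq:w}.

Define $q:[0,\infty)\to Y$ by $q(0):=0$, $q(2^{-k}):=2^{-k}w_k$, affine
interpolation on each interval $[2^{-k-1},2^{-k}]$, and $q(t):=tw_0$ for
$t\ge1$. The slopes $2w_k-w_{k+1}$ are bounded, so $q$ is Lipschitz. Put
\begin{equation*}
f(x):=M\big(q(|x|)+xe\big),\qquad M:=1+\|\vartheta\|.
\end{equation*}
By \eqref{eq:w}, for each $x$ there is $k$ with $\ip{y_k^*}{q(|x|)}\ge|x|$. Then
$\ip{y_k^*}{f(x)+|x|\vartheta}\ge M(|x|+x)\ge0$, so $0$ is a solution by
\eqref{eq:base}.

The slopes are also weakly null. Thus, for fixed $y^*$, the Lipschitz constant
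of $\ip{y^*}{q(|\cdot|)}$ on $[-r,r]$ tends to $0$ as $r\downarrow0$, and
$\partial\ip{y^*}{f}(0)=\{M\ip{y^*}{e}\}$. Relation \eqref{eq:slack} forces
$\mu=0$, and then \eqref{eq:printed} gives
\begin{equation*}
M\|y^*\|\le M\ip{y^*}{e}\le\ip{y^*}{\vartheta}\le\|\vartheta\|\,\|y^*\|.
\end{equation*}
Therefore $y^*=0$.
\end{proof}

\begin{rem}
The curve $q$ is modeled on \cite[Example~1.35]{M}, which distinguishes the
normal coderivative from the mixed one. The extraction of $\{w_k\}$ is in the
spirit of Emmanuele's characterization of spaces not containing $\ell^1$
\cite{E}. The result cited in \cite{SO} for \eqref{eq:scal}, namely
\cite[Theorem~1.90]{M}, concerns the mixed coderivative.
\end{rem}

The next example shows that Theorem~\ref{thm:sharp} applies already to a pointed
cone in a Hilbert space.

\begin{exa}
Let $Y:=\R\times\ell^2$, $K:=\{(t,y)\mid t\ge\|y\|\}$ and $e:=(2,0)$. Then
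$K^+=K$, and $\Sigma=\{\frac12\}\times\frac12B_{\ell^2}$ is not norm compact.
For an orthonormal sequence $\{e_k\}$, relation \eqref{eq:w} holds with
$w_k:=(0,3e_k)$ and $y_k^*:=\big(\frac12,\frac13(e_k+e_{k+1})\big)$.
\end{exa}

We end with the reason for the joint form of Definition~\ref{def:cq}.

\begin{exa}
Let $X=\Omega:=\R^2$ with the Euclidean norm, $Y:=\R$, $K:=\R_+$ and
$\vartheta\ge0$. With singleton uncertainty sets, consider
\begin{equation*}
f(x):=(1+\vartheta)x_1,\qquad g_1(x):=x_1^2+x_2,\qquad g_2(x):=x_1^2-x_2.
\end{equation*}
Then $F=\{0\}$, so $\bar x=0$ is a solution. We have $G_1=\{(0,1)\}$,
$G_2=\{(0,-1)\}$ and $N(0;\Omega)=\{0\}$. Hence $0\notin G_i+N(0;\Omega)$ for
each $i$ separately. Nevertheless, the first coordinate of \eqref{eq:printed}
gives $(1+\vartheta)y^*\le\vartheta y^*$, which forces $y^*=0$.
\end{exa}

\begin{thebibliography}{99}
\small

\bibitem{BEN} A.~Ben-Tal, L.~El Ghaoui and A.~Nemirovski, \emph{Robust
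Optimization}, Princeton University Press, Princeton, 2009.

\bibitem{BZ} J.~M.~Borwein and Q.~J.~Zhu, \emph{Techniques of Variational
Analysis}, Springer, New York, 2005.

\bibitem{C} T.~D.~Chuong, Optimality and duality for robust multiobjective
optimization problems, \emph{Nonlinear Anal.} 134 (2016), 127--143.

\bibitem{CK} T.~D.~Chuong and D.~S.~Kim, Approximate solutions of multiobjective
optimization problems, \emph{Positivity} 20 (2016), 187--207.

\bibitem{Cl} F.~H.~Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley,
New York, 1983.

\bibitem{DT} J.~Dutta and C.~Tammer, Lagrangian conditions for vector
optimization in Banach spaces, \emph{Math. Methods Oper. Res.} 64 (2006),
521--540.

\bibitem{E} G.~Emmanuele, A dual characterization of Banach spaces not
containing $\ell^1$, \emph{Bull. Polish Acad. Sci. Math.} 34 (1986), 155--160.

\bibitem{F} M.~Fabian, Subdifferentiability and trustworthiness in the light of
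a new variational principle of Borwein and Preiss, \emph{Acta Univ. Carolin.
Math. Phys.} 30 (1989), 51--56.

\bibitem{FMZ} M.~Fakhar, M.~R.~Mahyarinia and J.~Zafarani, On approximate
solutions for nonsmooth robust multiobjective optimization problems,
\emph{Optimization} 68 (2019), 1653--1683.

\bibitem{GW} C.~Gerth and P.~Weidner, Nonconvex separation theorems and some
applications in vector optimization, \emph{J. Optim. Theory Appl.} 67 (1990),
297--320.

\bibitem{M} B.~S.~Mordukhovich, \emph{Variational Analysis and Generalized
Differentiation I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{MN} B.~S.~Mordukhovich and T.~T.~A.~Nghia, Nonsmooth cone-constrained
optimization with applications to semi-infinite programming, \emph{Math. Oper.
Res.} 39 (2014), 301--324.

\bibitem{RS} M.~Rahimi and M.~Soleimani-damaneh, Characterization of highly
robust solutions in multi-objective programming in Banach spaces,
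arXiv:2501.06640 (2025).

\bibitem{SO1} M.~Saadati and M.~Oveisiha, Optimality conditions for robust
nonsmooth multiobjective optimization problems in Asplund spaces, \emph{Bull.
Belg. Math. Soc. Simon Stevin} 28, no.~4; arXiv:2105.14366 (2021).

\bibitem{SO} M.~Saadati and M.~Oveisiha, Approximate solutions for robust
multiobjective optimization programming in Asplund spaces, arXiv:2205.01145
(2022).

\bibitem{ZN} X.~Y.~Zheng and K.~F.~Ng, The Lagrange multiplier rule for
multifunctions in Banach spaces, \emph{SIAM J. Optim.} 17 (2006), 1154--1175.

\end{thebibliography}

\end{document}
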